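# On the Locality of Global Negative Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) express *global* negative dependence, and for this reason they are usually contrasted with graphical models. We show that in terms of log-likelihood this dependence is local. Every DPP on $n$ variables is within KL divergence $\varepsilon n$ of a Bayesian network of degree $2^{\mathrm{poly}(1/\varepsilon)}$, whatever its kernel and however large $n$ is. A degree of this form is also necessary. The upper bound holds for all strongly Rayleigh distributions and for models with positive correlations, such as nonsymmetric DPPs. In the strongly Rayleigh case the network can be taken to be a deterministic probabilistic circuit of linear size, and for fixed $\varepsilon$ it can be learned from $O(\log n)$ samples in near-quadratic time. Polynomial size suffices for loss $\varepsilon$ per selected item.

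## 1 INTRODUCTION

Many learning tasks need a distribution over subsets whose members repel one another. *Determinantal point processes* (DPPs) are the standard model for such data (Kulesza and Taskar, 2012). A sparse graphical model couples each variable to a few neighbors, while a DPP couples all variables at once. Zhang et al. (2020) call this *global negative dependence*, and they ask whether a more flexible model can capture it. They observe that a Markov random field may need the complete graph. They also prove that a deterministic *probabilistic circuit* (PC) may need $2^n-2$ parameters.

Probabilistic generating circuits later absorbed DPPs by using negative parameters (Zhang et al., 2021; Agarwal and Bläser, 2024). Even these cannot succinctly represent all *strongly Rayleigh* distributions, the standard general class of negatively dependent distributions (Bläser, 2023). These separations concern exact representation. Models are trained and compared by log-likelihood, however, and it is natural to ask which separations survive approximation (Leland and Choi, 2025). *How much of the likelihood of a DPP comes from dependence that no sparse graph can express?*

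Three earlier results bear on this question. Anari et al. (2018) show that the fully factorized model loses at most one nat per selected item. Alishahi and Barzegar (2020) split any strongly Rayleigh distribution into boundedly many parts that are each nearly factorized, without modeling the dependence between parts. Closest to our work, Mészáros (2020) uses local conditional entropies to prove that entropy per variable converges along locally convergent sequences of projection kernels. His theorem is qualitative, and it assumes that the kernels concentrate along given graphs of bounded degree. We assume no graph, and we construct one.

| Model | KL divergence | Source |
|---|---|---|
| Deterministic PC with fewer than $2^n-2$ parameters | not always $0$ | Zhang et al. (2020) |
| Fully factorized | at most $k$ | Anari et al. (2018) |
| Bayesian network of degree $2^{\mathrm{poly}(1/\varepsilon)}$ | at most $\varepsilon n$ | Theorem 1 |
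| Learned deterministic PC of size $2^{\mathrm{poly}(1/\varepsilon)}n$ | at most $\varepsilon n$ | Theorem 2 |
| Deterministic PC of size $n^{O_\varepsilon(1)}$ | at most $\varepsilon k$ | Theorem 3 |
| Any Bayesian network of in-degree $d$ | can be $\Omega(n/\log^8 d)$ | Theorem 4 |

*Table 1: Approximating an arbitrary DPP with $n$ items and expected sample size $k$.*

Table 1 summarizes the answer. Section 2 introduces the models and states our questions. Section 3 isolates the property of DPPs that makes them local. Section 4 proves the four theorems, and Section 5 discusses what remains.

## 2 BACKGROUND AND MOTIVATION

Throughout, $\mathbf X=(X_1,\dots,X_n)$ has distribution $P$ on $\{0,1\}^n$. We write $p_i=\Pr(X_i=1)$ and $k=\sum_i p_i$. Logarithms are natural, $H$ is entropy, $I$ is mutual information, and $h$ is the binary entropy function. The *total correlation* is
$$\mathrm{TC}(\mathbf X)=\sum_i H(X_i)-H(\mathbf X)=\sum_i I(X_i;\mathbf X_{<i}).$$

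We fix $0<\varepsilon\le 1/2$ and put $\eta=\varepsilon/(C_0\log(2/\varepsilon))$. The absolute constant $C_0$ is large enough that $\eta\le 1/4$ and each total error of order $\eta\log(1/\eta)$ below is at most $\varepsilon$.

### 2.1 PROBABILISTIC REPRESENTATIONS

#### 2.1.1 DPPs and Strongly Rayleigh Distributions

A DPP with marginal kernel $0\preceq K\preceq I$ satisfies $\Pr(X_i=1\text{ for all }i\in A)=\det K_A$. An L-ensemble satisfies $P(\mathbf x)\propto\det L_{\mathbf x}$ with $L\succeq0$. A *nonsymmetric* L-ensemble requires only $L+L^T\succeq 0$, and it can have positive correlations (Gartrell et al., 2019).

**Definition 1.** The *generating polynomial* of $P$ is $f(z)=\mathbb E\prod_i z_i^{X_i}$. The distribution is *strongly Rayleigh* if $f$ is *stable*, meaning that $f(z)\ne0$ whenever every $z_i$ has positive imaginary part.

The *tilt* of $P$ by $y\in\mathbb R^n$ is $P_y(\mathbf x)\propto P(\mathbf x)e^{\langle y,\mathbf x\rangle}$. DPPs and their fixed-size versions are strongly Rayleigh. The class is closed under tilting and under conditioning on the values of variables (Borcea et al., 2009).

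#### 2.1.2 Bayesian Networks as Deterministic Circuits

Fix an order of the variables. A *Bayesian network* is a distribution
$$Q(\mathbf x)=\prod_i Q_i\big(x_i\mid \pi_i(\mathbf x_{<i})\big).$$
The *context* $\pi_i$ is either the list of values of the parents of $i$, or the leaf reached by a decision tree that queries earlier variables (Boutilier et al., 1996). The *in-degree* is the largest number of parents of a variable. The *degree* is the largest number of parents plus children.

A network with decision trees is a deterministic PC in the sense of Zhang et al. (2020). Its root is a product over $i$, and each tree node is a sum $X_j\cdot A+\overline{X_j}\cdot A'$, in which at most one term is nonzero. Its size is linear in the total size of the trees. It supports exact likelihoods and exact sampling, but it need not be decomposable.

We call $Q$ *fitted* if each $Q_i$ is the true conditional distribution of $X_i$ given $\pi_i$. By the chain rule, a fitted network has
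$$\mathrm{KL}(P\|Q)=\sum_i H(X_i\mid\pi_i)-H(\mathbf X)=\mathrm{TC}(\mathbf X)-\sum_i I(X_i;\pi_i)=\sum_i I(X_i;\mathbf X_{<i}\mid\pi_i).\tag{1}$$
Any other choice of $Q_i$ adds the expected KL divergence of the true conditional from $Q_i$.

### 2.2 MOTIVATING QUESTIONS

Consider the uniform distribution on subsets of size $n/2$. The last variable is determined by all the others and by no proper subset of them. An exact network therefore has in-degree $n-1$. Yet the fully factorized model loses only $O(\log n)$ nats. This suggests two questions.

- **(Q1)** Does a degree depending only on $\varepsilon$ achieve loss $\varepsilon n$ for *every* DPP?
- **(Q2)** If so, how large must the degree be, and can the network be found from data?

## 3 A UNIFIED CONDITION FOR LOCALITY

### 3.1 DPPs HAVE BOUNDED INFLUENCE

**Definition 2.** $P$ has *influence at most $\kappa$* if $\sum_j|\mathrm{Cov}_{P_y}(X_i,X_j)|\le\kappa$ for every $i$ and every $y\in\mathbb R^n$.

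This condition allows correlations of either sign between all pairs of variables. The following criterion is essentially due to Alimohammadi et al. (2021). Proofs omitted from the main text are in the appendix.

**Lemma 1.** *Let $0<\alpha\le\pi/2$. Suppose $f(z)\neq0$ whenever every $z_j$ is nonzero with $|\arg z_j|<\alpha$. Then every tilt of $P$ satisfies*
$$\sum_{j\ne i}|\mathrm{Cov}(X_i,X_j)|\le(\pi/\alpha-1)\,\mathrm{Var}(X_i).$$
*Strongly Rayleigh distributions and nonsymmetric L-ensembles satisfy the hypothesis with $\alpha=\pi/2$, so they have influence at most $1/2$.*

For strongly Rayleigh distributions we can also control third moments. Write $v_i=\mathrm{Var}(X_i)$ and $c_{ij}=-\mathrm{Cov}(X_i,X_j)$. Let $\tau_{ijl}$ be the third central moment of $X_i,X_j,X_l$.

**Lemma 2.** *Let $P$ be strongly Rayleigh, and let $i,j,l$ be distinct. Then*
$$\text{(a) } 0\le c_{ij}\le p_ip_j,\qquad \text{(b) } \sum_{j\ne i}c_{ij}\le v_i,\qquad \text{(c) } \tau_{ijl}^2\le4c_{ij}c_{il}c_{jl}.$$
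*If $v_l>0$, then conditioning on $X_l=x$ changes $c_{ij}$ to*
$$c_{ij}-\tau_{ijl}\,\xi+c_{il}c_{jl}\,\xi^2,\qquad \xi=(x-p_l)/v_l.\tag{2}$$

Part (b) appears in Ghosh et al. (2017), and part (c) follows from a criterion of Brändén (2007).

### 3.2 FROM NOISY PREDICTION TO NETWORKS

The example in Section 2.2 shows that a few variables cannot always predict $X_i$ as well as all of its predecessors do. It is enough to compete with *noisy* predecessors.

Let $Z_j(t)=tX_j+W_j(t)$, where the $W_j$ are standard Brownian motions, independent of each other and of $\mathbf X$. Put $T=8\log(1/\eta)$ and $\mathbf Z=\mathbf Z(T)$.

**Lemma 3.** *Let $F\subseteq[n]$. Suppose that for every $i\notin F$ there is a set $B_i$, with $[i-1]\setminus F\subseteq B_i\subseteq[i-1]$, such that*
$$H(X_i\mid\pi_i)\le H(X_i\mid \mathbf Z_{B_i})+h(\eta).$$
*Then the fitted network has $\mathrm{KL}(P\|Q)\le3nh(\eta)+|F|$.*

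*Proof.* Let $\tilde X_j$ be the indicator of $Z_j>T/2$. It differs from $X_j$ with probability at most $e^{-T/8}=\eta$. Let $G=[n]\setminus F$. For $i\in G$,
$$H(X_i\mid\mathbf Z_{B_i})\le H(X_i\mid\tilde{\mathbf X}_{G\cap[i-1]})\le H(\tilde X_i\mid\tilde{\mathbf X}_{G\cap[i-1]})+h(\eta).$$
The entropies on the right sum to $H(\tilde{\mathbf X}_G)\le H(\mathbf X)+nh(\eta)$. For $i\in F$, use $H(X_i\mid\pi_i)\le1$. Now apply (1). ∎

To check the hypothesis of Lemma 3, we use $|h(a)-h(b)|\le h(|a-b|)$ and Jensen's inequality. For σ-fields $\mathcal A\subseteq\mathcal B$, these give
$$\mathbb E\big(\mathbb E[X_i\mid\mathcal B]-\mathbb E[X_i\mid\mathcal A]\big)^2\le\eta^2\quad\Longrightarrow\quad H(X_i\mid\mathcal A)\le H(X_i\mid\mathcal B)+h(\eta).\tag{3}$$

We also use the equations of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Given $\mathbf Z_B$ up to time $t$, the law of $\mathbf X$ is the tilt with $y_j=Z_j(t)-t/2$ for $j\in B$ and $y_j=0$ otherwise. Let $\mathbb E_t$ and $\mathrm{Cov}_t$ refer to this law. There is a standard Brownian motion $\bar W$ such that, for $j\in B$ and every function $\phi$ of $\mathbf X$,
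$$dZ_j=\mathbb E_t[X_j]\,dt+d\bar W_j,\qquad d\,\mathbb E_t[\phi]=\sum_{l\in B}\mathrm{Cov}_t(\phi,X_l)\,d\bar W_l.\tag{4}$$

## 4 REPRESENTING DPPs WITH LOCAL MODELS

The three upper bounds in this section hold for every order of the variables. The lower bound holds even for the best order.

### 4.1 BOUNDED-DEGREE NETWORKS APPROXIMATE EVERY DPP

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $P$ has influence at most $\kappa$, where $\kappa\ge1$, then some Bayesian network $Q$ of degree at most $\exp(\varepsilon^{-C\kappa})$ has $\mathrm{KL}(P\|Q)\le\varepsilon n$.*

By Lemma 1, this applies with $\kappa=1$ to every DPP, every strongly Rayleigh distribution and every nonsymmetric L-ensemble. Moralizing $Q$ gives a Markov random field of bounded degree.

The idea is that the prediction of $X_i$ from noisy data has a gradient of bounded $\ell_1$ norm. Under a product measure, such a function is close to a function of few coordinates. This is Friedgut's (1998) junta theorem, which Austin (2016) and Bouyrie (2017) extended to continuous spaces by semigroup arguments. Our measure is not a product, so differentiation does not commute with its semigroup. We show that the discrepancy is harmless over short times.

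We first need a logarithmic Sobolev inequality. It comes from the Brownian transport argument of Mikulincer and Shenfeld (2024).

**Lemma 4.** *Let $P$ have influence at most $\kappa$, let $\nu$ be the law of $\mathbf Z_B$, and put $\Gamma=Te^{2\kappa T}$. Every bounded smooth Lipschitz function $\phi$ satisfies*
$$\mathrm{Ent}_\nu(\phi^2)\le2\Gamma\,\mathbb E_\nu|\nabla\phi|^2,\qquad\mathrm{Var}_\nu(\phi)\le\Gamma\,\mathbb E_\nu|\nabla\phi|^2.$$

**Lemma 5.** *Under the hypothesis of Theorem 1, let $i\notin B$. There is a set $N\subseteq B$ with $|N|\le\exp(\eta^{-O(\kappa)})$ and*
$$\big\|\mathbb E[X_i\mid\mathbf Z_B]-\mathbb E[X_i\mid\mathbf Z_N]\big\|_2\le\eta.$$

*Proof.* Let $g(z)=\mathbb E[X_i\mid\mathbf Z_B=z]$. Then $\partial_jg$ is the posterior covariance of $X_i$ and $X_j$. Hence $|\partial_jg|\le1$ and $\sum_j|\partial_jg|\le\kappa$ everywhere.

The density of $\nu$ is $e^{-V}$, where
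$$V(z)=\frac{|z|^2}{2T}-\log\mathbb E\exp\Big(\sum_{j\in B}(z_j-T/2)X_j\Big)+\text{const}.$$
Thus $\nabla^2V=I/T-\mathrm{Cov}(\mathbf X_B\mid\mathbf Z_B=z)$. The covariance matrix has eigenvalues in $[0,\kappa]$, so $\|\nabla^2V\|_{\rm op}\le\kappa$.

Let $\mathcal P_s$ be the semigroup of the diffusion $dU=-\nabla V(U)\,ds+\sqrt2\,dW$, which is reversible for $\nu$. All norms of functions below are taken under $\nu$. Define $s$, $\delta$ and $N$ by
$$s=\frac{\eta^2}{36\kappa^2\Gamma},\qquad \Gamma\kappa\,\delta^{s/(2\Gamma)}=\frac{\eta^2}{4},\qquad N=\{j:\|\partial_jg\|_1>\delta\}.$$
Then $|N|\le\kappa/\delta$. Since $\Gamma=T\eta^{-16\kappa}$, we have $\log(\kappa/\delta)\le\eta^{-O(\kappa)}$.

*Smoothing changes $g$ little.* The spectral theorem and the inequality $(1-e^{-x})^2\le x$ give
$$\|g-\mathcal P_sg\|_2^2\le s\,\mathbb E_\nu|\nabla g|^2\le s\kappa^2.$$

*Smoothing nearly commutes with the gradient.* The Jacobian $J_s$ of $U_s$ with respect to its starting point solves $J_s'=-\nabla^2V(U_s)J_s$ with $J_0=I$. So $\|J_s-I\|_{\rm op}\le e^{\kappa s}-1\le2\kappa s$. Since $\nabla\mathcal P_sg=\mathbb E[J_s^T\nabla g(U_s)]$, we get the pointwise bound
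$$|\nabla\mathcal P_sg-\mathcal P_s\nabla g|\le2\kappa^2s.$$

*Smoothing suppresses the derivatives outside $N$.* By Lemma 4 and Gross's theorem (Bakry et al., 2014, Theorem 5.2.3), we have $\|\mathcal P_s\phi\|_2\le\|\phi\|_q$ for $q=1+e^{-2s/\Gamma}$. Here $2/q=1+\tanh(s/\Gamma)\ge1+s/(2\Gamma)$. Because $|\partial_jg|\le1$,
$$\sum_{j\notin N}\|\mathcal P_s\partial_jg\|_2^2\le\sum_{j\notin N}\|\partial_jg\|_1^{2/q}\le\kappa\,\delta^{s/(2\Gamma)}.$$

Given $\mathbf Z_N$, the vector $\mathbf Z_{B\setminus N}$ is a noisy observation of a tilt of $P$. That tilt also has influence at most $\kappa$, so the variance bound of Lemma 4 applies conditionally. Combining it with the three estimates gives
$$
\begin{aligned}
\big\|g-\mathbb E[\mathcal P_sg\mid\mathbf Z_N]\big\|_2
&\le\kappa\sqrt s+\Big(\Gamma\sum_{j\notin N}\|\partial_j\mathcal P_sg\|_2^2\Big)^{1/2}\\
&\le\kappa\sqrt s+2\kappa^2s\sqrt\Gamma+\eta/2\;\le\;\eta .
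\end{aligned}
$$
Finally, $\mathbb E[X_i\mid\mathbf Z_N]=\mathbb E[g\mid\mathbf Z_N]$ is the best $L^2$ approximation of $g$ by a function of $\mathbf Z_N$. ∎

*Proof of Theorem 1.* Let $d_0$ be the bound on $|N|$ in Lemma 5, and put $d_1=\lceil d_0/\eta\rceil$. Process the variables in order. Let $B_i$ be the set of earlier variables that have fewer than $d_1$ children so far. Take the set $N\subseteq B_i$ from Lemma 5 as the parents of $i$. By data processing and (3),
$$H(X_i\mid\mathbf X_N)\le H(X_i\mid\mathbf Z_N)\le H(X_i\mid\mathbf Z_{B_i})+h(\eta).$$
Let $F$ be the set of variables that end with $d_1$ children. Then $|F|\le nd_0/d_1\le\eta n$. Lemma 3 gives loss at most $(3h(\eta)+\eta)n\le\varepsilon n$, and the degree is at most $d_0+d_1$. ∎

### 4.2 SHALLOW TREES SUFFICE AND CAN BE LEARNED

The conditional probability tables in Theorem 1 can be doubly exponential in $1/\varepsilon$. Negative dependence removes one exponential and gives an algorithm.

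**Theorem 2.** *Let $P$ be strongly Rayleigh. Some Bayesian network $Q$ with decision trees of depth $D=O(\varepsilon^{-21})$ has $\mathrm{KL}(P\|Q)\le\varepsilon n$. With probability $1-\beta$, such a network can be computed from $m=2^{O(D)}\log(2n/\beta)$ samples using $O(n^2Dm)$ arithmetic operations.*

For comparison, the DPP learner of Urschel et al. (2017) recovers the kernel, at a sample cost that depends on its smallest nonzero entry and its cycle structure. Finding a maximum-likelihood kernel is NP-hard (Grigorescu et al., 2022). Theorem 2 asks only for good likelihood, and it needs no assumption on the kernel.

The key step is that a variable with small pairwise correlations is nearly independent of all the noisy variables taken together.

**Lemma 6.** *If $P$ is strongly Rayleigh and $i\notin B$, then $\mathrm{Var}\big(\mathbb E[X_i\mid\mathbf Z_B]\big)\le e^{T}\sum_{j\in B}c_{ij}^2$.*

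*Proof.* In this proof, moments refer to the posterior at time $t$, which is strongly Rayleigh. Let $\Sigma$ be its covariance matrix, and put $u(t)=\sum_{j\in B}\Sigma_{ij}^2$. By (4) and Itô's formula,
$$d\Sigma_{ij}=\sum_{l\in B}\tau_{ijl}\,d\bar W_l-\sum_{l\in B}\Sigma_{il}\Sigma_{jl}\,dt .$$
The drift of $u$ is therefore
$$\sum_{j,l\in B}\tau_{ijl}^2-2\sum_{j,l\in B}\Sigma_{ij}\Sigma_{jl}\Sigma_{il}.$$
The second sum is nonnegative because $\Sigma\succeq0$. Since $X_j$ is binary, $\tau_{ijj}^2=(1-4v_j)c_{ij}^2$. By Lemma 2,
$$\sum_{j\ne l}\tau_{ijl}^2\le2\sum_{j\ne l}c_{jl}(c_{ij}^2+c_{il}^2)\le4\sum_jv_jc_{ij}^2.$$
So the drift is at most $u$, and $\mathbb Eu(t)\le e^tu(0)$. By (4), the variance in the statement equals $\int_0^T\mathbb Eu(t)\,dt$. ∎

*Proof of Theorem 2.* We make the pairwise correlations small by conditioning, with a variance-increment argument in the style of Raghavendra and Tan (2012). Put $D=\lceil\eta^{-20}\rceil$ and fix $i\geq2$. The first variable needs no tree.

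At a tree node $w$, let $c^w_{ij}$ be the value of $c_{ij}$ given the answers leading to $w$. Let $a_w=\max_{j<i}c_{ij}^w$, and let $b_w$ be the value of $c^w_{ij}$ at the variable $j$ queried there. Repeated queries are allowed. Call a tree of depth $D$ *nearly greedy* if, at each level $0,\dots,D-1$, the node $w$ reached by $\mathbf X$ satisfies
$$\mathbb E(a_w-b_w)\le1/(4\sqrt D).$$
Always querying a maximizer gives such a tree.

The conditional mean of $X_i$ is a martingale along the tree. The query at $w$ contributes conditional variance at least $4b_w^2$, and the total variance is at most $1/4$. Hence some level has $\mathbb Eb_w\le1/(4\sqrt D)$. At that level, Lemma 2(b) gives
$$\mathbb E\sum_{j<i}(c_{ij}^w)^2\le\tfrac14\,\mathbb Ea_w\le\frac1{8\sqrt D}\le\eta^{10}.$$

Apply Lemma 6 to the conditional law at each node of this level, and recall that $e^T=\eta^{-8}$. By (3),
$$H(X_i\mid\pi_i)\le H(X_i\mid w)\le H(X_i\mid w,\mathbf Z_{<i})+h(\eta)\le H(X_i\mid\mathbf Z_{<i})+h(\eta).$$
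By Lemma 3, any fitted network with nearly greedy trees has loss at most $3nh(\eta)$.

We now build the trees from data. Let $\rho=2^{-D}/D$. By Hoeffding's inequality and a union bound, $m$ samples estimate the probability of every conjunction of at most $D+1$ literals to within $\rho^3$, with probability $1-\beta$. At node $w$, query the $j<i$ that maximizes the empirical version of
$$\Pr(w,X_i{=}1)\Pr(w,X_j{=}1)-\Pr(w)\Pr(w,X_i{=}X_j{=}1)=\Pr(w)^2c_{ij}^w.$$
Each empirical score has error at most $4\rho^3$. So $a_w-b_w\le8\rho$ whenever $\Pr(w)\ge\rho$. The other nodes have total probability at most $1/D$ on each level. The tree is therefore nearly greedy.

At each leaf, use the empirical conditional mean of $X_i$, clipped to $[\eta,1-\eta]$. Use $1/2$ if no sample reaches the leaf. At a leaf of probability at least $\rho$, the error is at most $2\eta$, so $\mathrm{KL}\le\chi^2\le8\eta$. The other leaves cost at most $\log(1/\eta)/D\le\eta$ together. The total loss is at most $(3h(\eta)+9\eta)n\le\varepsilon n$. Each level of each tree takes $O(nm)$ operations. ∎

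### 4.3 POLYNOMIAL SIZE GIVES SMALL LOSS PER SELECTED ITEM

When $k$ is much smaller than $n$, the factorized model already has loss $o(n)$. The relevant scale is then $k$.

**Theorem 3.** *Let $P$ be strongly Rayleigh. Some Bayesian network $Q$ has $\mathrm{KL}(P\|Q)\le\varepsilon k$ and uses decision trees in which every branch has at most $r=\exp(O(\varepsilon^{-5}))$ answers equal to $1$. In particular, $Q$ is a deterministic PC of size $O(n^{r+1})$.*

We replace Gaussian noise by noise proportional to the marginals. Discard the variables with $p_j=0$. Independently for each $j$, set
$$X_j'=\begin{cases}0&\text{with probability }\eta,\\ 1&\text{with probability }\eta p_j,\\ X_j&\text{otherwise.}\end{cases}$$
Let $R_j$ equal $X_j'$ with probability $1-\eta$, and an erasure symbol otherwise, again independently.

**Lemma 7.** *The law of $\mathbf X'$ is strongly Rayleigh. Given the values of any other coordinates of $\mathbf X'$, the conditional mean $q_j$ and variance $v_j$ of $X_j'$ satisfy*
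$$\eta p_j\le q_j\le\min(p_j/\eta,\,1-\eta),\qquad \eta p_j/2\le v_j\le p_j/\eta.$$
*Moreover,*
$$\sum_iI(X_i';\mathbf R_{<i})\ge\mathrm{TC}(\mathbf X)-4\eta k-12\eta k\log(1/\eta).$$

The analogue of Lemma 6 is as follows.

**Lemma 8.** *Condition $\mathbf X'$ on the values of some coordinates other than $i$, and let all moments refer to the resulting law. Let $B$ be a set of unconditioned coordinates with $i\notin B$. With $\Lambda=\eta^{-28/\eta^4}$,*
$$\mathrm{Var}\big(\mathbb E[X_i'\mid\mathbf R_B]\big)\le\Lambda\sum_{j\in B}c_{ij}^2/p_j.$$

*Proof.* Reveal each coordinate in $B$ at an independent exponential time of rate one. At time $\log(1/\eta)$ we have observed $\mathbf R_B$. Using the moments of the current posterior, put $u=\sum_{j}c_{ij}^2/p_j$. All sums range over the unrevealed coordinates of $B$.

When $l$ is revealed, the variable $\xi$ in (2) has $\mathbb E\xi=0$, $\mathbb E\xi^2=1/v_l$ and $\mathbb E\xi^4\le1/v_l^3$. By Lemma 2(c), the expected increase of $c_{ij}^2$ for $j\ne l$ is
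$$\frac{2c_{ij}c_{il}c_{jl}}{v_l}+\mathbb E\big(\tau_{ijl}\xi-c_{il}c_{jl}\xi^2\big)^2\le\frac{10c_{ij}c_{il}c_{jl}}{v_l}+\frac{2c_{il}^2c_{jl}^2}{v_l^3}.$$

Divide by $p_j$ and sum over all pairs $j\ne l$. By Lemmas 2(b) and 7, the first terms total at most
$$\frac{20}{\eta}\sum_{j\ne l}c_{jl}\,\frac{c_{ij}}{p_j}\,\frac{c_{il}}{p_l}\le\frac{20}\eta\sum_jv_j\frac{c_{ij}^2}{p_j^2}\le\frac{20u}{\eta^2}.$$
Next, $c_{jl}\le q_jq_l\le p_jp_l/\eta^2$ gives $\sum_{j\ne l}c_{jl}^2/p_j\le p_lv_l/\eta^2$ for each fixed $l$. So the second terms total at most $8u/\eta^4$.

It follows that $\mathbb Eu(t)\le e^{28t/\eta^4}u(0)$. The posterior mean of $X_i'$ gains variance at rate $\mathbb E\sum_lc_{il}^2/v_l\le2\,\mathbb Eu/\eta$. Integrating up to time $\log(1/\eta)$ proves the claim. ∎

*Proof of Theorem 3.* Put $\delta=\eta/\Lambda$ and $r=\lceil\delta^{-2}\eta^{-7}\rceil$. Fix $i$. We first build a tree that reads $\mathbf X'$. At each node, query an unqueried $j<i$ with $c_{ij}>\delta p_ip_j$ under the current conditional law. Stop when there is no such $j$, or after $r$ answers equal to $1$. Let $\pi_i'$ be the leaf reached.

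The conditional mean of $X_i'$ is a martingale with values in $[0,p_i/\eta]$. A query of $j$ contributes conditional variance
$$c_{ij}^2/v_j\ge\delta^2p_i^2p_j^2/q_j\ge\delta^2\eta^2p_i^2\,q_j.$$
Here $q_j$ is the probability of the answer $1$. So the expected number of such answers is at most $\delta^{-2}\eta^{-4}$, and the limit $r$ is reached with probability at most $\eta^3$.

At a given leaf, $\mathrm{KL}\le\chi^2$ bounds the conditional mutual information between $X_i'$ and $\mathbf R_{<i}$ by $\mathrm{Var}(\mathbb E[X_i'\mid\mathbf R_{<i}])/v_i$. By Lemma 7, this is always at most $q_i(p_i/\eta)/v_i\le p_i/\eta^2$.

If the limit was not reached, then $\sum_{j<i}c_{ij}^2/p_j\le\delta p_iv_i$ by Lemma 2(b). Lemma 8 then improves the bound to $\Lambda\delta p_i=\eta p_i$. Averaging over the leaves gives
$$I(X_i';\pi_i')\ge I(X_i';\mathbf R_{<i})-I(X_i';\mathbf R_{<i}\mid\pi_i')\ge I(X_i';\mathbf R_{<i})-2\eta p_i.$$

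Let $U$ record which coordinates $j<i$ the noise forced to $0$ or to $1$. Since $U$ is independent of $\mathbf X$,
$$I(X_i';\pi_i')\le I(X_i;\pi_i')\le I(X_i;\pi_i'\mid U).$$
Fix the best value of $U$ and contract the queries whose answers are forced. The result is a tree $\pi_i$ that reads $\mathbf X$ and has $I(X_i;\pi_i)\ge I(X_i';\pi_i')$.

By (1) and Lemma 7, the fitted network has loss at most $(6\eta+12\eta\log(1/\eta))k\le\varepsilon k$. A leaf is determined by the positions of the answers $1$ on its branch, so each tree has at most $n^r$ leaves. ∎

### 4.4 SPANNING TREES NEED EXPONENTIAL DEGREE

The exponential dependence on a power of $1/\varepsilon$ in Theorems 1 and 2 cannot be removed.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $d\ge2$ there are DPPs $P$, on arbitrarily many variables $n$, such that every Bayesian network $Q$ of in-degree at most $d$ has*
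$$\mathrm{KL}(P\|Q)\ge cn/\log^8d.$$

Take connected cubic Ramanujan graphs with girth tending to infinity (Morgenstern, 1994). Let $n$ be the number of edges, and let $P$ be the uniform distribution on spanning trees. This is a DPP (Burton and Pemantle, 1993).

For a vertex set $S$, let $\partial S$ be the set of edges leaving it. If $S$ is connected and small compared with the girth, then $|\partial S|=|S|+2$.

**Lemma 9.** *Fix $M$. As the girth tends to infinity, the probability that all edges of $\partial S\setminus\{e\}$ are absent tends to $4^{-|S|}/3$. The convergence is uniform over connected sets $S$ with $|S|\le M$ and edges $e\in\partial S$.*

A spanning tree must use some edge of $\partial S$, so the last edge of $\partial S$ in the order is forced whenever the others are absent. We show that this happens often, through so many different sets $S$ that $d$ parents cannot watch them all.

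*Proof of Theorem 4.* Let $\ell=O(\log d)$ be the least positive integer with $2^\ell\ge1024\,d\ell^3$, and put $M=64\ell^2$. Take the girth larger than $4M$, and large enough that each probability in Lemma 9 is at least $4^{-|S|}/4$. Let $\mathcal S$ be the family of connected vertex sets with at most $M$ vertices and diameter at least $2\ell$. Give each set $S$ the weight $4^{-|S|}$.

*The family has large weight.* Fix an edge $e$ and an endpoint $v$. The small connected sets $S\ni v$ with $e\in\partial S$ correspond to rooted subtrees of the binary tree. The weight of $S$ is the probability that it is the cluster of the root in bond percolation with parameter $1/2$.

The number of cluster vertices at depth $2\ell$ has mean $1$ and second moment $1+\ell$. So the cluster reaches that depth with probability at least $1/(2\ell)$. It has exactly $a$ vertices with probability $\binom{2a}{a}4^{-a}/(a+1)\le a^{-3/2}$. So it has more than $M$ vertices with probability at most $2/\sqrt M=1/(4\ell)$.

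There are $2n$ pairs $(e,v)$, and each $S$ arises from at most $2M$ of them. Hence $\mathcal S$ has total weight at least $n/(4\ell M)$.

*Few sets are watched.* Fix the network and a topological order. Let $N_e$ be the set of parents of $e$, and let $e(S)$ be the last edge of $\partial S$. Call $S$ *watched* if $\partial S\setminus\{e(S)\}\subseteq N_{e(S)}$.

Suppose $S\in\mathcal S$ is watched and $e(S)=e$. A vertex of $S$ farthest from $e$ has depth at least $\ell$. It is incident to an edge of $\partial S\setminus\{e\}$, so it is one of the at most $2d$ endpoints of edges in $N_e$. The percolation cluster contains a given vertex of depth at least $\ell$ with probability at most $2^{-\ell}$. So the watched sets have total weight at most $2dn\,2^{-\ell}\le n/(8\ell M)$.

*Many edges are forced.* Let $E_e$ be the event that $\partial S\setminus\{e\}$ is entirely absent for some unwatched $S\in\mathcal S$ with $e(S)=e$. This event is determined by $\mathbf X_{<e}$, and it implies $X_e=1$. When it occurs, $S$ is the smaller component left by deleting $e$ from the spanning tree, so $S$ is unique. Therefore
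$$\sum_e\Pr(E_e)\ge\frac14\cdot\frac n{8\ell M}.$$

*The parents cannot be sure.* Take a spanning tree in $E_e$, with its set $S$. Choose an edge $e'\in\partial S$ outside $N_e\cup\{e\}$. Replacing $e$ by $e'$ gives a spanning tree with $X_e=0$ and the same values on $N_e$.

Adding $e$ to the new tree closes a cycle, and $e'$ is among the first $M$ edges of that cycle on one side of $e$. The replacement is therefore at most $2M$-to-one. Writing $\theta=\Pr(X_e=1\mid\mathbf X_{N_e})$, we obtain
$$1-\theta\ge\Pr(E_e\mid\mathbf X_{N_e})/(2M).$$
It follows that
$$I(X_e;\mathbf X_{<e}\mid\mathbf X_{N_e})\ge\mathbb E\big[\mathbf 1_{E_e}\log(1/\theta)\big]\ge\mathbb E\big[\mathbf 1_{E_e}(1-\theta)\big]\ge\frac{\Pr(E_e)^2}{2M}.$$
By (1) and the Cauchy–Schwarz inequality,
$$\mathrm{KL}(P\|Q)\ge\frac{n}{2M(32\ell M)^2}=\frac n{2^{29}\ell^8}.\qquad∎$$

The theorem also holds for L-ensembles. The kernel $(1-\delta)K$ defines an L-ensemble for $0<\delta<1$. On a fixed set of variables there are finitely many network structures, and the loss (1) of each is continuous as $\delta\to0$.

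## 5 PERSPECTIVES

Let $\lambda(d)$ be the supremum, over DPPs of all sizes, of the least loss per variable achieved with in-degree $d$. Theorems 2 and 4 give
$$\frac{c}{(\log d)^{8}}\;\le\;\lambda(d)\;\le\;\frac{C}{(\log d)^{1/21}}.$$
This answers (Q1) positively, and it settles the degree in (Q2) up to the power in the exponent.

### 5.1 THE KNOWN HARD INSTANCES

The L-ensembles of Zhang et al. (2020) need $2^n-2$ parameters in an exact deterministic PC. The strongly Rayleigh distributions of Bläser (2023) have no small generating circuits. By Theorem 2, both families have deterministic PCs of linear size at any fixed loss per variable.

The uniform spanning tree of the complete graph on $N$ vertices shows why Theorem 3 is needed. Here $n=\binom N2$ and $k=N-1$, so a loss of $\varepsilon n$ says nothing. By Cayley's formula, the factorized model loses $(1-\log2+o(1))N$. Theorem 3 reduces this to $\varepsilon N$ at polynomial size.

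### 5.2 DISCUSSION AND CONCLUSION

One sparse model class captures the likelihood of every DPP up to an arbitrarily small loss per variable, and it admits positive dependence as well. Our circuits are not decomposable, so they do not inherit the exact marginal inference of DPPs. We also make no claim of closeness in total variation. Three questions follow from this work:

1. What is the true power of $\log d$ in $\lambda(d)$?
2. Can undirected models, or networks with latent variables, reach loss $\varepsilon n$ with degree $\mathrm{poly}(1/\varepsilon)$? Theorem 4 covers neither.
3. Can $r$ in Theorem 3 be polynomial in $1/\varepsilon$?

## A LEMMAS AND PROOFS

**Proof of Lemma 1.** We may assume that $X_i$ is not constant. Write $f=f_0+z_if_1$. The nonzero polynomials $f_0$ and $f_1$ are the limits of $f$ and $f/z_i$ as $z_i\to0$ and $z_i\to\infty$ along the positive reals. By Hurwitz's theorem, neither vanishes when the other variables lie in the sector. Since $f$ does not vanish there, $-f_0/f_1$ lies outside the sector. Equivalently, $|\arg(f_1/f_0)|\le\pi-\alpha$.

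Fix $y$ and signs $\sigma_j\in\{\pm1\}$. Using the principal logarithm, define
$$\psi(w)=\log\frac{f_1}{f_0}\big((e^{y_j+w\sigma_j})_{j\ne i}\big).$$
This function maps the strip $|\mathrm{Im}\,w|<\alpha$ holomorphically into the strip $|\mathrm{Im}\,w|\le\pi-\alpha$, and $\psi(0)$ is real. The Schwarz lemma gives $|\psi'(0)|\le(\pi-\alpha)/\alpha$. Under $P_y$,
$$\psi'(0)=\sum_{j\ne i}\sigma_j\big(\mathbb E[X_j\mid X_i{=}1]-\mathbb E[X_j\mid X_i{=}0]\big)=\sum_{j\ne i}\sigma_j\frac{\mathrm{Cov}(X_i,X_j)}{\mathrm{Var}(X_i)}.$$
Taking $\sigma_j$ to be the sign of the covariance proves the inequality.

If $f$ is stable with nonnegative coefficients, then its homogenization $f_H$ is stable (Borcea et al., 2009, Theorem 4.5). When every $z_j$ has positive real part, $f(z)$ is a nonzero multiple of $f_H(\mathrm iz,\mathrm i)\ne0$.

For a nonsymmetric L-ensemble, $f(z)$ is proportional to $\prod_jz_j\cdot\det(\mathrm{diag}(z)^{-1}+L)$. This matrix has positive definite Hermitian part when every $z_j$ has positive real part, so it is invertible. ∎

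**Proof of Lemma 2.** A real multi-affine stable polynomial satisfies
$$\partial_if\,\partial_jf-f\,\partial_i\partial_jf\ge0$$
at every real point (Brändén, 2007, Theorem 5.6). At the all-ones point this gives $c_{ij}\ge0$. Also $c_{ij}=p_ip_j-\mathbb EX_iX_j\le p_ip_j$. Part (b) is Lemma 1 with $\alpha=\pi/2$.

For real $\xi$, reweight $P$ by $1+\xi(X_l-p_l)$. This gives a signed measure of total mass one. Expanding its moments shows that its negated covariance of $X_i$ and $X_j$ is the quadratic in (2). For $\xi=(x-p_l)/v_l$, the reweighting is exactly conditioning on $X_l=x$.

Whenever $\xi p_l\ne1$, the reweighting is proportional to $z^{X_l}$ for a real number $z$. Brändén's inequality, with $z_l=z$ and all other variables equal to $1$, shows that the quadratic is nonnegative. By continuity it is nonnegative for every real $\xi$. Its discriminant is therefore nonpositive, which is (c). ∎

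**Proof of Lemma 4.** By (4), the process $\mathbf Z_B(t)$ solves $d\mathbf Z_B=b(t,\mathbf Z_B)\,dt+d\bar W$, starting from $0$. The drift $b$ is the posterior mean. Its Jacobian is a covariance matrix under a tilt of $P$, so $b$ is $\kappa$-Lipschitz in space.

Consider the Euler scheme with $a$ steps, driven by standard Gaussian vectors $G_1,\dots,G_a$. Changing these to $G_1',\dots,G_a'$ moves the endpoint by at most
$$e^{\kappa T}\sqrt{T/a}\,\sum_{j=1}^a|G_j-G_j'|\le\sqrt\Gamma\,\Big(\sum_{j=1}^a|G_j-G_j'|^2\Big)^{1/2}.$$
So the endpoint is a $\sqrt\Gamma$-Lipschitz image of a standard Gaussian vector. It inherits the Gaussian logarithmic Sobolev and Poincaré inequalities with constant $\Gamma$. As $a\to\infty$, its law converges weakly to $\nu$, and both inequalities pass to the limit. ∎

**Proof of Lemma 7.** The generating polynomial of $\mathbf X'$ is
$$\prod_j(1-\eta p_j+\eta p_jz_j)\cdot f\bigg(\Big(\frac{\eta+(1-\eta)z_j}{1-\eta p_j+\eta p_jz_j}\Big)_j\bigg).$$
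Each of these Möbius maps has determinant $1-\eta-\eta p_j>0$, so it preserves the upper half-plane. Hence the polynomial is stable.

Observing $X_l'$ tilts $P$ in coordinate $l$ by some $y_l\ge\log\eta$. By Lemma 2(a), the mean of $X_j$ is nonincreasing in each $y_l$ with $l\ne j$. When all these $y_l$ decrease at unit speed, Lemma 2(b) shows that the logarithm of this mean grows at rate at most one. So, given any other coordinates of $\mathbf X'$, the mean $\theta$ of $X_j$ is at most $p_j/\eta$. The bounds on $q_j$ and $v_j$ now follow from
$$q_j=(1-\eta)\theta+\eta p_j(1-\theta).$$

Let $P'$ be the law of $\mathbf X'$. The conditional odds of $X_j'$ lie in $[\eta p_j,\,p_j/\eta^2]$. Therefore the function
$$\varphi(\mathbf x)=\log P'(\mathbf x)-\sum_jx_j\log p_j$$
is $2\log(1/\eta)$-Lipschitz in Hamming distance.

Let $X_j''$ be $R_j$ with an erasure replaced by $0$. Then $\Pr(X_j''\ne X_j)\le3\eta p_j$. Independently for each $j$, draw $X_j^*$ from the conditional law of $X_j$ given $X_j''$. The vector $\mathbf X^*$ has the same one-variable marginals as $\mathbf X$, and its expected Hamming distance from $\mathbf X$ is at most $6\eta k$. By data processing,
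$$\sum_iI(X_i';\mathbf R_{<i})\ge\mathrm{TC}(\mathbf X^*)=\mathrm{TC}(\mathbf X)+H(\mathbf X)-H(\mathbf X^*).$$

The linear part of $\varphi$ has the same expectation at $\mathbf X$ and at $\mathbf X^*$. Hence
$$H(\mathbf X^*)\le-\mathbb E\log P'(\mathbf X^*)\le-\mathbb E\log P'(\mathbf X)+12\eta k\log(1/\eta).$$
Finally, $P'(\mathbf x)\ge P(\mathbf x)(1-\eta)^{\sum_jx_j}\prod_j(1-\eta p_j)$. This gives $-\mathbb E\log P'(\mathbf X)\le H(\mathbf X)+4\eta k$, and the claim follows. ∎

**Proof of Lemma 9.** Let $U$ be the signed vertex–edge incidence matrix, and let $\Delta=UU^T$ be the Laplacian. The marginal kernel is $K=U^T\Delta^+U$ (Burton and Pemantle, 1993). A set $A$ of edges is entirely absent with probability $\det(I-K_A)$.

The nonzero spectrum of $\Delta$ lies in $[3-2\sqrt2,\,6]$, both for our graphs and for the infinite cubic tree. On this interval, $1/x$ is a uniform limit of polynomials. An entry of a fixed polynomial in $\Delta$ depends only on a ball of bounded radius. Hence the entries of $K$ between edges at bounded distance converge uniformly to their values on the tree. It remains to compute $\det(I-K_A)$ on the tree, for $A=\partial S\setminus\{e\}$.

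On the tree, $\Delta^{-1}(v,w)=\frac23\,2^{-\mathrm{dist}(v,w)}$, as one checks by applying $\Delta$. Put $a=|S|$. Let $S'$ consist of $S$ and the $a+2$ outer endpoints of $\partial S$, and let $\mathcal G$ be the restriction of $\Delta^{-1}$ to $S'$. Eliminating leaves one at a time gives
$$\det\mathcal G=(2/3)^{2a+2}(3/4)^{2a+1}=4^{-a}/3.$$

Direct multiplication shows that $\mathcal G^{-1}$ is the Laplacian of the tree on $S'$, with $1$ added to the diagonal at each outer endpoint. Let $U_A$ be the submatrix of $U$ with rows in $S'$ and columns in $A$. Then
$$\det(I-K_A)=\det\mathcal G\cdot\det(\mathcal G^{-1}-U_AU_A^T).$$
Subtracting $U_AU_A^T$ deletes the edges of $A$. Each remaining component is a tree that contains exactly one outer endpoint. By the matrix-tree theorem, the last determinant equals $1$. ∎
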